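\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}

\title{Stretched Exponential Accuracy for Multi-Body Coulomb Systems on Uniform Grids by Soft Coulomb Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a fixed number of particles in dimension $d\ge2$ with Coulomb interactions, fixed nuclei and an optional harmonic trap. We replace $1/r$ by the soft Coulomb potential $(r^2+\delta^2)^{-1/2}$, discretize on a uniform tensor-product grid with $2n+1$ points per axis, and combine the results for several values of $\delta$ with explicit weights. We prove that this recovers every eigenvalue of the unregularized operator below the essential spectrum with error $O(e^{-cn^\gamma})$, despite the cusps. The same rate holds for Green's functions near the continuous spectrum, tested on localized Gevrey functions. It also holds for Gevrey position observables under real-time evolution up to time $n^\gamma$, if the initial state is obtained from such a function by an arbitrarily short, fixed imaginary-time step. The key estimate shows that these quantities behave like analytic functions of $\log\delta$ in a sector. The exponent $\gamma>0$ is small and depends on the system, and the weights require extended precision.
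\end{abstract}

\begin{keywords}
Schr\"odinger equation, soft Coulomb potential, tensor-product spectral method, extrapolation, ground state, Hamiltonian simulation
\end{keywords}

\begin{AMS}
65N25, 65N35, 65B05, 65M70, 35J10, 81Q05
\end{AMS}

\section{Introduction}

It is classical that wave functions of Coulomb systems have cusps where particles collide~\cite{Kato}, and that the cusps make expansions in products of one-particle functions converge slowly~\cite{Hill,KM}. A common remedy is the soft Coulomb potential $(r^2+\delta^2)^{-1/2}$. Liu and Zhang~\cite{LZ} use it with a tensor-product solver to compute ground states and dynamics in 4D, 6D and 9D, taking $\delta$ as small as $10^{-4}$. Softening alone does not remove the difficulty. The modeling error decays only algebraically in $\delta$, while spectral accuracy requires a grid that resolves the length $\delta$.

In this paper, we show that very small values of $\delta$ are not needed. For a fixed system, accuracy $\varepsilon$ for the true Coulomb problem can be reached from soft Coulomb problems in which both $1/\delta$ and the number of grid points are polynomial in $\log(1/\varepsilon)$. The method is polynomial extrapolation in a negative power of $\log(1/\delta)$. The grid is uniform, the potential is diagonal, and nothing is adapted to the collision set.

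The result (Theorem~\ref{thm:main}) has three parts. The first concerns eigenvalues below the essential spectrum, for bosons or fermions and with any multiplicity. The second concerns Green's functions, including energies close to the continuous spectrum. The third concerns position observables in the state $e^{-itH}e^{-\tau H}f$, where $\tau>0$ is arbitrary but fixed. This state may have a scattering component. The data $f$ and the observables are assumed to be Gevrey regular, and $f$ to decay exponentially.

All three parts rest on one estimate (Theorem~\ref{thm:deriv}). For matrix elements $F(\delta)$ of the soft Coulomb resolvent, there are $\kappa,\sigma>0$ with
\[
 |(\delta\partial_\delta)^kF(\delta)|\le \frac{C\,k!}{(\kappa\log(1/\delta))^{k}},\qquad 0\le k\le\delta^{-\sigma}.
\]
The potential itself is analytic in $\log\delta$ only in a strip of fixed width. The estimate says that $F$ behaves as if it were analytic in a sector, and this is what permits continuation to $\delta=0$. To prove it, we compensate a change of $\delta$ by dilating each tight cluster of particles, and we spread the transition over a number of dyadic scales proportional to $\log(1/\delta)$. For complex dilations, ellipticity may be lost along the collision set. The responsible terms contain only tangential derivatives and are supported in a thin region, so they can still be treated as a perturbation up to order $\delta^{-\sigma}$.

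In related work, Berry, Tikku, Simon and Babbush~\cite{Berry} prove errors of third order in the momentum cutoff for plane-wave and grid discretizations of interacting Coulomb systems, for ground state energies and for smooth time-dependent observables. Their class of initial states is larger than ours. For isolated Coulomb point singularities, Li and Shao~\cite{LS} obtain every order below five by post-processing. We are not aware of a published rate better than algebraic for interacting particles on uniform grids. For point singularities, weighted analytic regularity and $hp$ methods on graded meshes are studied in~\cite{MM}. Extrapolating energies from smooth model interactions is an idea of Savin and coworkers~\cite{Savin,SK}, who point out that the choice of extrapolation functions is a basic difficulty. Fast basis convergence for a fixed smooth interaction is shown in~\cite{Franck}.

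The proof borrows several known devices. The cluster decomposition is a logarithmic version of Graf's partition~\cite{Graf}. Moving a parameter into a change of variables is the idea of distortion analyticity~\cite{Hunziker}. Regularity along the collision set is used in~\cite{FHHS,ACN}. For the conditioning of analytic continuation we refer to~\cite{Trefethen}.

Section~\ref{sec:scheme} describes the scheme and states the main result. Section~\ref{sec:delta} proves the derivative estimate. Sections~\ref{sec:extrap} and~\ref{sec:grid} bound the extrapolation and discretization errors, and Section~\ref{sec:proof} combines them. Section~\ref{sec:conclusion} contains concluding remarks.

\section{The extrapolation scheme}
\label{sec:scheme}

\subsection{Soft Coulomb Hamiltonians}

Let $d\ge2$, $D=dN$ and $x=(\bx_1,\dots,\bx_N)\in\R^D$. Fix finitely many distinct nuclei $R_k\in\R^d$, possibly none. Let $\ell_a$, $a\in\cI$, be the list of all maps $\bx_i-\bx_j$ $(i<j)$ and $\bx_i-R_k$, assumed nonempty. For $\omega\ge0$, real charges $q_a$ and $0\le\delta\le1$, define
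\begin{equation}\label{eq:H}
 H_\delta=-\Delta+V_\delta,\qquad
 V_\delta=\omega^2|x|^2+\sum_{a\in\cI}\frac{q_a}{r_a},\qquad
 r_a=\sqrt{|\ell_a(x)|^2+\delta^2},
\end{equation}
as a form sum. Let $\Gamma$ be a group of particle permutations that preserve the charges, and fix a character $\Gamma\to\{\pm1\}$. The operators act on the space $\cH\subset L^2(\R^D)$ of functions that transform by this character. This covers distinguishable particles, bosons, and electrons with a fixed spin projection. We write $\lambda_1\le\lambda_2\le\cdots$ for the min-max values of $H_0$ on $\cH$.

We use two assumptions on states $f$ and observables $X$.
\begin{description}[nosep]
\item[\textbf{Assumption~I}] (states): $f\in\cH$, $e^{c|x|}f\in L^2$ for some $c>0$, and $\|(\omega x)^\beta\partial^{\beta'}f\|_{L^2}\le C^{k+1}k!^2$ for all multi-indices, where $k=|\beta|+|\beta'|$.
\item[\textbf{Assumption~II}] (observables): $X$ is a $\Gamma$-invariant function with $\|\partial^\beta X\|_{L^\infty}\le C^{|\beta|+1}|\beta|!^2$ for all $\beta$.
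\end{description}
Symmetrized or antisymmetrized products of Gaussian orbitals satisfy Assumption~I. In particular, the states satisfying it are dense in $\cH$.

\subsection{Discretization and weights}

Let $h=n^{-3/4}$ and take the grid $h\{-n,\dots,n\}^D$. On each axis we use the sinc matrix~\cite{CM}
\[
 K_{jj}=\frac{\pi^2}{3h^2},\qquad K_{jk}=\frac{2(-1)^{j-k}}{h^2(j-k)^2}\quad(j\ne k).
\]
Let $H_{\delta,n}$ be the Kronecker sum of $D$ copies of $K$ plus $\mathrm{diag}(V_\delta)$, acting on grid functions with the symmetry of $\cH$. This is the matrix structure required by the solver in~\cite{LZ}. The discrete inner product is $h^D\sum u\bar v$, and functions are discretized by sampling.

For a parameter $\alpha\ge1$, set $m=\lfloor n^{1/(8\alpha)}\rfloor$ and, for $0\le i\le m$,
\begin{equation}\label{eq:nodes}
 y_i=1+\frac im,\qquad \delta_i=m^{-\alpha y_i^{-1/\alpha}},\qquad
 b_i=\prod_{k\ne i}\frac{y_k}{y_k-y_i}=\frac{(-1)^im}{m+i}\binom{2m}{m}\binom mi .
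\end{equation}
The $b_i$ are the Lagrange weights for extrapolation to $y=0$, and $y_i$ is proportional to $(\log(1/\delta_i))^{-\alpha}$. We have
\begin{equation}\label{eq:weights}
 \sum_i b_i=1,\qquad \sum_i|b_i|\le8^m,\qquad n^{-1/8}\le\delta_i\le m^{-\alpha/2}.
\end{equation}

\subsection{Main result}

With $G_\delta(z)=(H_\delta-z)^{-1}$, define
\begin{align*}
 F(\delta)=F(\delta;z,z')&=\langle G_\delta(z')XG_\delta(z)f,g\rangle,\\
 \mathcal X(\delta;t)&=\langle X\psi(t),\psi(t)\rangle,\qquad \psi(t)=e^{-itH_\delta}e^{-\tau H_\delta}f.
\end{align*}
Let $F_n$ and $\mathcal X_n$ be the same quantities for $H_{\delta,n}$.

\begin{theorem}[Stretched exponential accuracy]\label{thm:main}
For every system~\eqref{eq:H} there is $\alpha_0$ such that the following hold for each $\alpha\ge\alpha_0$, with $\gamma=1/(8\alpha(1+\alpha))$ and all sufficiently large $n$.
\begin{enumerate}[label=\upshape(\roman*)]
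\item \textbf{Eigenvalues.} Let $\lambda=\lambda_{j+1}=\dots=\lambda_{j+\nu}$ be an eigenvalue of $H_0$ of multiplicity $\nu$ below the essential spectrum. Let $E_n(\delta)$ be the mean of the eigenvalues of $H_{\delta,n}$ with these indices. Then
\[
 \Bigl|\lambda-\sum_{i=0}^m b_iE_n(\delta_i)\Bigr|\le Ce^{-cn^\gamma}.
\]
\item \textbf{Green's functions.} Let $f,g$ satisfy Assumption~I and $X$ satisfy Assumption~II. Uniformly for $|z|,|z'|\le n^\gamma$ and $|\operatorname{Im}z|,|\operatorname{Im}z'|\ge n^{-\gamma}$,
\[
 \Bigl|F(0;z,z')-\sum_{i=0}^m b_iF_n(\delta_i;z,z')\Bigr|\le Ce^{-cn^\gamma}.
\]
\item \textbf{Real-time dynamics.} For such $f$ and $X$ and any fixed $\tau>0$,
\[
 \sup_{|t|\le n^\gamma}\Bigl|\mathcal X(0;t)-\sum_{i=0}^m b_i\mathcal X_n(\delta_i;t)\Bigr|\le Ce^{-cn^\gamma}.
\]
\end{enumerate}
The constants $C,c>0$ and the threshold for $n$ depend on the system and on $\alpha,\lambda,f,g,X,\tau$. The number $\alpha_0$ depends only on the system.
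\end{theorem}

\begin{remark}[Cost and limitations]
Accuracy $\varepsilon$ requires $n=O(\log^{1/\gamma}(1/\varepsilon))$, and each of the $m+1$ values must be computed to accuracy $8^{-m}\varepsilon$. Thus the matrix size and the number of digits are polynomial in $\log(1/\varepsilon)$. This is an asymptotic statement for a fixed system. The exponent given by the proof is very small and deteriorates rapidly with $N$.
\end{remark}

\begin{remark}[Error without extrapolation]
Suppose $\omega>0$ and the charges are nonnegative and not all zero. Then $V_0-V_\delta\ge0$, and $V_0-V_\delta\ge c\delta^2$ on any fixed ball. Testing $H_\delta$ with the ground state of $H_0$ shows that softening lowers the ground state energy by at least $c\delta^2$.
\end{remark}

\subsection{Basic bounds}

Let $Q$ be the form domain without any symmetry restriction, with $\|u\|_Q^2=\|\nabla u\|^2+\|\omega xu\|^2+\|u\|^2$, and let $Q^*$ be its dual. For an affine subspace $Y$ of codimension $k$, the Hardy inequality~\cite{Herbst} on the slices normal to $Y$ gives
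\begin{equation}\label{eq:hardy}
 \|\dist(\cdot,Y)^{-s}u\|_{L^2}\le C\|u\|_{H^s},\qquad 0\le s<k/2.
\end{equation}
Take $s=3/4$, and use $r^{-1}\le\epsilon r^{-3/2}+\epsilon^{-2}$ and $0\le r^{-1}-(r^2+\delta^2)^{-1/2}\le\delta^{1/2}r^{-3/2}$. We obtain $C_0$ such that, for all $\delta\in[0,1]$,
\begin{equation}\label{eq:coercive}
 \langle(H_\delta+C_0)u,u\rangle\ge\tfrac12\|u\|_Q^2,\qquad
 \|H_\delta-H_0\|_{Q\to Q^*}\le C\delta^{1/2}.
\end{equation}
For $\Lambda\ge2$, let
\[
 \Sigma_\Lambda=\{z:\ |z|\le\Lambda,\ \dist(z,\operatorname{spec}H_0)\ge1/\Lambda\}.
\]
Spectra and resolvents always refer to the symmetry class of $\cH$. If $\delta$ is small, $\Lambda\le\delta^{-1/8}$ and $z,z'\in\Sigma_\Lambda$, then the spectral theorem and a Neumann series give
\begin{equation}\label{eq:res}
 \|G_\delta(z)\|_{Q^*\to Q}\le C\Lambda^2,\qquad
 \|G_\delta(z)-G_0(z)\|_{Q^*\to Q}\le C\Lambda^4\delta^{1/2},
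\end{equation}
and hence
\begin{equation}\label{eq:Flimit}
 |F(\delta)-F(0)|\le C\Lambda^6\delta^{1/2}.
\end{equation}

\section{Dependence on the softening parameter}
\label{sec:delta}

In this section $\delta$ is small, $L=\log(1/\delta)$, and $\zeta$ is a complex number with $|\zeta|\le\kappa L$. We compare $H_{\delta e^\zeta}$ with $H_\delta$. Put
\[
 \theta_r=(12|\cI|)^{-r}\quad(0\le r\le N+1),\qquad \theta=\theta_N/4,\qquad \sigma=\theta/10.
\]
Constants $C$ depend only on the system, except in bounds involving $f,g,X$. In particular they do not depend on $\delta$, $\zeta$ or $\kappa$. We choose $\kappa\in(0,1)$ small first and $\delta$ small afterwards. Finitely many factors $\delta^{-C\kappa}$ will occur, and we require $C\kappa\le\theta$ for each of them.

\subsection{A partition of unity by clusters}

Let $Y_a=\{\ell_a=0\}$. A \emph{flat} is a nonempty intersection $Y$ of some of the $Y_a$, or $\R^D$ itself. Its codimension is $d\,r(Y)$, where $r(Y)\in\{0,\dots,N\}$ is its \emph{rank}. Let $P_Y$ be the orthogonal projection onto the normal space of $Y$, and let $P_Y^\parallel=I-P_Y$. Let $x_Y^\perp$ be $x$ minus the nearest point of $Y$, and put
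\[
 \rho_Y=\sqrt{|x_Y^\perp|^2+\delta^2},\qquad \rho=\min_a r_a .
\]

\begin{definition}[Cluster cutoffs]
Fix $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi^{(k)}|\le C^{k+1}k!^2$. For a flat $Y$ of rank $r$, set
\[
 \chi_Y=\chi\Bigl(\frac{\log(1/\rho_Y)}{\theta_rL}\Bigr)\ \ (r\ge1),\qquad \chi_{\R^D}=1,\qquad
 c_Y=\chi_Y\prod_{r(Y')>r}(1-\chi_{Y'}).
\]
Then $c_Y$ is supported in the closed set
\[
 \Omega_Y=\bigl\{\rho_Y\le\delta^{\theta_r},\ \ \rho_{Y'}\ge\delta^{2\theta_{r(Y')}}\text{ whenever }r(Y')>r\bigr\}.
\]
We call $Y$ \emph{active} at $x$ if $x\in\Omega_Y$, and we put $\Omega=\bigcup_{r(Y)\ge1}\Omega_Y$.
\end{definition}

If $r=r(Y)\ge1$, then $\rho\le\sqrt2\,\delta^{\theta_r}$ on $\Omega_Y$. In particular, $\rho\le\sqrt2\,\delta^{4\theta}$ on $\Omega$.

\begin{lemma}\label{lem:geom}
For small $\delta$:
\begin{enumerate}[label=\upshape(\alph*),nosep]
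\item If $r(Y)=r$ and $Y\not\subset Y'$, then $\rho_{Y'}\ge\delta^{3\theta_{r+1}}$ on $\Omega_Y$.
\item The flats active at any point are nested, and $\sum_Yc_Y=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Disjoint flats have positive distance, so we may assume $Y\cap Y'\neq\emptyset$. This intersection has rank at least $r+1$. Hence on $\Omega_Y$,
\[
 \delta^{2\theta_{r+1}}\le\rho_{Y\cap Y'}\le C(\rho_Y+\rho_{Y'})\le C(\delta^{\theta_r}+\rho_{Y'}),
\]
and the claim follows from $\theta_r\ge12\theta_{r+1}$.

(b) If $Y,Y'$ are active and $r(Y')\le r(Y)=r$, then $\rho_{Y'}\le\delta^{\theta_r}$, so $Y\subset Y'$ by (a). Let $\pi_r=\prod_{r(Y)\ge r}(1-\chi_Y)$. Where $\pi_{r+1}\ne0$, every flat of rank $r$ with $\chi_Y\ne0$ is active, so there is at most one. Thus $\pi_{r+1}-\pi_r=\sum_{r(Y)=r}c_Y$. Summing over $r$ and using $\pi_{N+1}=1$ and $\pi_0=0$ proves the claim.
\end{proof}

\subsection{Tangential regularity}

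\begin{definition}[Tangential derivatives and coefficient classes]
For $r(Y)\ge1$, let
\[
 \phi_Y=\prod_{a:\,Y\not\subset Y_a}\frac{|\ell_a|^2}{1+|\ell_a|^2}.
\]
The \emph{letters} are the operators $\phi_Y\partial_{\be}$, with $\be$ in a fixed orthonormal basis of the tangent space of $Y$, together with $\delta\partial_i$ and $\omega x_i$ for $1\le i\le D$. For a word $w=(Z_1,\dots,Z_k)$ of length $|w|=k$, write
\[
 Z^w=Z_1\cdots Z_k,\qquad \ad^wB=[Z_1,[\dots,[Z_k,B]]].
\]
If $B$ is multiplication by $u$, then $\ad^wu$ is the function $Z^wu$ when all letters are vector fields, and is zero otherwise. For a weight $\mu(x)\ge0$, we write $u\in\cS(\mu)$ on a set if $|\ad^wu|\le C^{k+1}k!^2\mu$ there, for all $k\ge0$ and $|w|=k$.
\end{definition}

By the Leibniz rule, $\cS(\mu)\cS(\mu')\subset\cS(\mu\mu')$. The vector field letters preserve $\cS(\mu)$. We also have the following pointwise \emph{composition rule}. If $|\ad^wu|\le C^kk!^2$ for $k\ge1$ and $|(\partial^\beta\Psi)(u)|\le C^{|\beta|+1}|\beta|!^2\mu$, then $\Psi(u)\in\cS(\mu)$. Indeed, by the Fa\`a di Bruno formula it suffices to observe that
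\[
 \sum_{j\ge1}\ \sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\frac{k!}{j!\prod k_i!}\;j!^2\prod k_i!^2\le2^kk!^2,
\]
which holds because $j!\prod k_i!\le k!$. Since $|\zeta|^j\le j!\,e^{|\zeta|}$, the rule gives
\begin{equation}\label{eq:exp}
 e^{\zeta u}\in\cS(\delta^{-C\kappa})\qquad\text{for scalar or matrix valued }u\in\cS(1).
\end{equation}

\begin{lemma}\label{lem:symbols}
Let $k=|w|$ and $r=r(Y)\ge1$.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $\ell_a\in\cS(r_a)$, $r_a^{-1}\in\cS(r_a^{-1})$, $x_Y^\perp\in\cS(\rho_Y)$, $\chi_Y\in\cS(1)$ and $\nabla\chi_Y\in\cS(1/(L\rho_Y))$. On $\Omega_Y$ we have $\phi_Y^{-1}\in\cS(\delta^{-\theta_r/2})$.
\item The operators $\ad^w\partial_i$ and $\ad^w(\omega x_i)$ map $Q\to L^2$ and $L^2\to Q^*$, and $\ad^wH_\delta$ maps $Q\to Q^*$, with norms at most $C^{k+1}k!^2$.
\item Under Assumptions~I and~II, $\|Z^w\partial^\beta f\|_{L^2}$ and $\|\ad^w\partial^\beta X\|_{L^\infty}$ are at most $C^{k+|\beta|+1}k!^2|\beta|!^2$.
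\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\phi_Y$ are bounded and holomorphic in the tube $|\operatorname{Im}x|<1/4$. When applying $k$ letters, we shrink the tube by $1/(8k)$ at each step. By Cauchy's estimate, each differentiation of a coefficient then costs a factor $Ck$.

(a) If $Y\subset Y_a$, then $\partial_{\be}\ell_a=0$. Otherwise $\phi_Y$ contains the factor $\ell_a\cdot\ell_a/(1+\ell_a\cdot\ell_a)$. So every vector field letter satisfies $Z\ell_a=U\ell_a+\delta u$ with a matrix $U$ and a vector $u$ that are bounded and holomorphic. By induction $\ad^w\ell_a$ has the same form, with coefficients bounded by $C^kk!$. Hence $\ell_a\in\cS(r_a)$.

The vector $x_Y^\perp$ is a linear function of the $\ell_a$ with $Y\subset Y_a$, and $r_a\le\sqrt2\rho_Y$ for these $a$. Hence $x_Y^\perp\in\cS(\rho_Y)$. Now apply the composition rule at a point $x^0$ to $r_a^2/r_a^2(x^0)$ and $\rho_Y^2/\rho_Y^2(x^0)$. This bounds all powers of $r_a$ and $\rho_Y$, and the derivatives of $\log\rho_Y$. A second application gives the claims for $\chi_Y$ and for
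$\nabla\chi_Y=-\chi'(\cdot)\,x_Y^\perp/(\theta_rL\rho_Y^2)$.

On $\Omega_Y$, Lemma~\ref{lem:geom}(a) gives $2|\ell_a|\ge r_a\ge\delta^{3\theta_{r+1}}$ whenever $Y\not\subset Y_a$. Therefore $\phi_Y^{-1}=\prod(1+|\ell_a|^{-2})\in\cS(\delta^{-6|\cI|\theta_{r+1}})$, and $6|\cI|\theta_{r+1}=\theta_r/2$.

(b) For $k\ge1$, the operators $\ad^w\partial_i$ and $\ad^w(\omega x_i)$ have order at most one. Their coefficients, together with the gradients of these coefficients, are bounded by $C^kk!$. This proves the first claim. The claim for $H_\delta$ follows from the Leibniz rule, part (a) and~\eqref{eq:hardy}.

(c) The same induction gives $Z^w=\sum u_{\beta_1\beta_2}(\omega x)^{\beta_1}\partial^{\beta_2}$, where $j=|\beta_1|+|\beta_2|\le k$ and $|u_{\beta_1\beta_2}|\le C^kk^{k-j}$. Now use the assumptions, $(j+|\beta|)!\le2^{j+|\beta|}j!\,|\beta|!$, and $k^{k-j}j!^2\le e^kk!^2$.
\end{proof}

Let $\mathcal D$ be the space of $u$ with $(\omega x)^\beta\partial^{\beta'}u\in L^2$ for all $\beta,\beta'$. Since $\delta>0$, elliptic regularity for $-\Delta+\omega^2|x|^2$ shows that $G_\delta(z)$ preserves $\mathcal D\cap\cH$. All estimates below are applied to functions in $\mathcal D$. For $E\in\{Q,L^2,Q^*\}$, an integer $q\ge0$ and a small $\eta\in(0,1)$, define
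\[
 \|u\|_{q,E}=\sum_{k=0}^q\frac{\eta^k}{k!^2}\max_{|w|=k}\|Z^wu\|_E .
\]
We have $Z^wB=\sum(\ad^{w'}B)Z^{w''}$, where the sum runs over the splittings of $w$ into two complementary subwords. Since $\binom kj j!^2(k-j)!^2\le k!^2$, it follows for $C\eta\le1/2$ that
\begin{equation}\label{eq:mapping}
 \|\ad^wB\|_{E\to E'}\le b\,C^{|w|}|w|!^2\ \text{ for all }w
 \quad\Longrightarrow\quad \|Bu\|_{q,E'}\le2b\|u\|_{q,E}.
\end{equation}
Also, every letter satisfies
\begin{equation}\label{eq:loss}
 \|Zu\|_{q,E}\le(q+1)^2\eta^{-1}\|u\|_{q+1,E}.
\end{equation}

\begin{lemma}\label{lem:reg}
Let $|z|\le\Lambda$ and $\eta=\eta_0/\Lambda$, with $\eta_0$ sufficiently small. For all $q$ and all $u\in\mathcal D$,
\begin{equation}\label{eq:reg}
 \|u\|_{q,Q}\le4\|(H_\delta-z)u\|_{q,Q^*}+C\Lambda\|u\|_{L^2}.
\end{equation}
If moreover $z\in\Sigma_\Lambda$ and $\Lambda\le\delta^{-1/8}$, then for $v\in\mathcal D\cap\cH$,
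\begin{equation}\label{eq:Gq}
 \|G_\delta(z)v\|_{q,Q}\le C\Lambda^3\|v\|_{q,Q^*},\qquad
 \|G_\delta(z)v\|_{H^{5/4}}\le C\Lambda^3\|v\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=(H_\delta-z)u$. Applying~\eqref{eq:coercive} to $Z^wu$ gives
\[
 \tfrac12\|Z^wu\|_Q\le\|Z^wv\|_{Q^*}+|z+C_0|\,\|Z^wu\|_{L^2}
 +\sum_{w'\ne\emptyset}\|(\ad^{w'}H_\delta)Z^{w''}u\|_{Q^*}.
\]
Each letter maps $Q$ to $L^2$. So for $w\neq\emptyset$, the $L^2$ norm on the right is bounded by the $Q$ norm for a word with one letter fewer. Summing as in~\eqref{eq:mapping} yields
\[
 \tfrac12\|u\|_{q,Q}\le\|v\|_{q,Q^*}+C\Lambda\|u\|_{L^2}+C\Lambda\eta\|u\|_{q,Q}.
\]
This proves~\eqref{eq:reg}, and~\eqref{eq:res} then gives the first bound in~\eqref{eq:Gq}. For the second, write
\[
 (-\Delta+\omega^2|x|^2+1)u=v+(z+1)u-\sum_aq_au/r_a .
\]
By~\eqref{eq:hardy} with $s=3/4$ and $s=1/4$, the right side has $H^{-1/4}$ norm at most $C\Lambda^3\|v\|_{L^2}$. The inverse of the operator on the left maps $L^2\to H^2$ and $H^{-1}\to H^1$. By interpolation it maps $H^{-1/4}\to H^{7/4}$.
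\end{proof}

\subsection{Dilating the clusters}

In the following definitions, all sums run over flats of rank at least one:
\[
 A=\sum c_YP_Y,\qquad T=\sum x_Y^\perp(\nabla c_Y)^T,\qquad
 c_*=\sum c_Y,\qquad \varpi=\sum(d\,r(Y)-2)c_Y.
\]
Note that $\varpi=\operatorname{tr}A-2c_*$. Define
\[
 \Phi_\zeta(x)=x+\xi(x),\qquad \xi=\int_0^\zeta e^{sA}\,ds\ \sum c_Yx_Y^\perp .
\]
Near a given point, only the flats active at that point contribute. They are nested, so their projections commute. If we place the origin in the smallest of them, then $\Phi_\zeta(x)=e^{\zeta A(x)}x$ near that point. Therefore
\[
 D\Phi_\zeta=e^{\zeta A}(I+\zeta T).
\]
Put
\begin{gather*}
 S=(I+\zeta T)^{-1},\qquad J_0=\det(I+\zeta T),\qquad J=J_0e^{\zeta\operatorname{tr}A},\\
 J_1=J_0e^{2\zeta c_*},\qquad \bM=J_0\,S\,e^{2\zeta(c_*I-A)}S^T .
\end{gather*}

For small real $\zeta$, the map $\Phi_\zeta$ is a diffeomorphism with Jacobian $J$. It commutes with $\Gamma$, and composition with it preserves $Q$. We change variables in the weak form of $(H_{\delta e^\zeta}-z)u=f$ and multiply the test function by $e^{-\zeta\varpi}$. The equation becomes
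\begin{equation}\label{eq:pullback}
 \bigl(H_\delta-z+B(\zeta)\bigr)(u\circ\Phi_\zeta)=J_1\,f\circ\Phi_\zeta,
\end{equation}
where
\begin{align}
 B(\zeta)u&=\Delta u-(\nabla+\zeta\nabla\varpi)\cdot(\bM\nabla u)+Wu,\label{eq:B}\\
 W&=J_1\bigl(V_{\delta e^\zeta}\circ\Phi_\zeta-z\bigr)-(V_\delta-z).\notag
\end{align}

\begin{lemma}\label{lem:B}
Let $\kappa$, $\delta$ and $\eta$ be small, and let $|z|\le\delta^{-\theta}$. Then $B(\zeta):Q\to Q^*$ extends holomorphically to $|\zeta|\le\kappa L$, with $B(0)=0$. We have $B=B_1+B_2$, where both parts preserve $\mathcal D$ and commute with $\Gamma$, and:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $\|B_1u\|_{q,Q^*}\le C\kappa\|u\|_{q,Q}$ and $|\langle B_1u,v\rangle|\le C\delta^\theta\|u\|_Q\|v\|_{H^{5/4}}$.
\item $\|B_2u\|_{q,Q^*}\le C\delta^\theta(q+2)^4\eta^{-2}\|u\|_{q+2,Q}$.
\item $\xi\in\cS(\delta^\theta)$ and $J,J_1\in\cS(1+\rho^{-3/4})$.
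\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: The Jacobian.}
The gradient $\nabla c_Y$ involves $\nabla\chi_{Y'}$ only for $Y'=Y$ or $r(Y')>r(Y)$. For these flats $\rho_{Y'}\ge\rho_Y$ on $\Omega_Y$. Lemma~\ref{lem:symbols}(a) gives $\nabla c_Y\in\cS(1/(L\rho_Y))$, so $T\in\cS(1/L)$. For small $\kappa$ we conclude that
\[
 \zeta T,\quad S-I,\quad J_0-1\ \in\cS(\kappa).
\]
By~\eqref{eq:exp}, $\xi\in\cS(\delta^{4\theta-C\kappa})$ and $J,J_1\in\cS(\delta^{-C\kappa})$. Off $\Omega$ we have $\xi=0$ and $J=J_1=1$, while $\rho\le\sqrt2\,\delta^{4\theta}$ on $\Omega$. This proves (c).

\medskip\noindent
\emph{Step 2: Tangential directions are almost preserved.}
Let $r=r(Y)\ge1$. We claim that
\begin{equation}\label{eq:triangular}
 P_YTP_Y^\parallel\in\cS(\delta^{2\theta})\quad\text{on }\Omega_Y.
\end{equation}
Consider the term $(P_Yx_{Y'}^\perp)(P_Y^\parallel\nabla c_{Y'})^T$ of an active flat $Y'$ of rank $r'$. Recall that $\nabla\chi_{Y''}$ is normal to $Y''$ and is supported where $\rho_{Y''}\ge\delta^{2\theta_{r(Y'')}}$.

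If $r'\le r$, then $Y\subset Y'$ and $P_Y^\parallel\nabla\chi_{Y'}=0$. Only gradients of cutoffs of rank above $r'$ remain, so the term lies in $\cS(\delta^{\theta_{r'}-2\theta_{r'+1}})$. If $r'>r$, then $Y'\subset Y$ and $P_Yx_{Y'}^\perp=x_Y^\perp$, so the term lies in $\cS(\delta^{\theta_r-2\theta_{r+1}})$. This proves~\eqref{eq:triangular}.

The matrix $T'=T-P_YTP_Y^\parallel$ preserves the range of $P_Y^\parallel$, and so does $S'=(I+\zeta T')^{-1}$. Since $S-S'=-\zeta S(T-T')S'$ and $|\zeta|\le\delta^{-\kappa}$, we obtain
\begin{equation}\label{eq:Striangular}
 P_YSP_Y^\parallel\in\cS(\delta^{2\theta-\kappa})\quad\text{on }\Omega_Y.
\end{equation}

\medskip\noindent
\emph{Step 3: The operator $B_1$.}
We have $c_*I-A=\sum_{r(Y)\ge1}c_YP_Y^\parallel$. Since the active flats are nested, telescoping gives
\[
 e^{2\zeta(c_*I-A)}=I+\sum_{r(Y)\ge1}s_YP_Y^\parallel,\qquad
 s_Y=(e^{2\zeta c_Y}-1)\exp\Bigl(2\zeta\sum_{1\le r(Y')<r(Y)}c_{Y'}\Bigr).
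\]
Define
\[
 \bM_Y=s_YJ_0\,P_Y^\parallel SP_Y^\parallel S^TP_Y^\parallel,\qquad
 \bM_0=\bM-\sum_{r(Y)\ge1}\bM_Y .
\]
Both $s_Y$ and $\bM_Y$ lie in $\cS(\delta^{-C\kappa})$ and are supported in $\Omega_Y$. By~\eqref{eq:Striangular}, $\bM_0-J_0SS^T\in\cS(\delta^\theta)$. Hence $\bM_0-I\in\cS(\kappa)$ once $\delta^\theta\le\kappa$, and $\bM_0-I$ is supported in $\Omega$. Set
\[
 B_1u=-\nabla\cdot\bigl((\bM_0-I)\nabla u\bigr)-\zeta\nabla\varpi\cdot\bM_0\nabla u .
\]
Flats of codimension two have coefficient zero in $\varpi$. Therefore
\[
 \zeta\nabla\varpi\in\cS\Bigl(\kappa\sum_{\operatorname{codim}Y\ge3}\rho_Y^{-1}\mathbf 1_{\{\rho_Y\le\delta^{4\theta}\}}\Bigr).
\]
The first bound in (a) now follows from~\eqref{eq:mapping}, Lemma~\ref{lem:symbols}(b) and~\eqref{eq:hardy} with $s=1$. The supports of the coefficients also give
\[
 |\langle B_1u,v\rangle|\le C\delta^\theta\|\nabla u\|
 \Bigl(\sum_{r(Y)\ge1}\|\rho_Y^{-1/4}\nabla v\|+\sum_{\operatorname{codim}Y\ge3}\|\rho_Y^{-5/4}v\|\Bigr).
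\]
By~\eqref{eq:hardy}, this is the second bound in (a).

\medskip\noindent
\emph{Step 4: The tangential terms.}
The remainder is
\[
 B_2u=-\sum_{r(Y)\ge1}(\nabla+\zeta\nabla\varpi)\cdot(\bM_Y\nabla u)+Wu .
\]
By~\eqref{eq:hardy}, \eqref{eq:mapping} and~\eqref{eq:loss}, part (b) will follow from a representation
\begin{equation}\label{eq:B2}
 B_2=\sum_{|w|\le2}u_wZ^w,\qquad u_w\in\cS\bigl(\delta^\theta(1+\rho^{-3/2})\bigr).
\end{equation}
Since $\bM_Y=P_Y^\parallel\bM_YP_Y^\parallel$, the term of $Y$ contains only derivatives $\partial_{\be}$ tangent to $Y$, including those that fall on $\varpi$ and $\bM_Y$. On $\Omega_Y$ write $\partial_{\be}=\phi_Y^{-1}(\phi_Y\partial_{\be})$. By Lemma~\ref{lem:symbols}(a), we obtain words of length at most two with coefficients in $\cS(\delta^{-\theta_r-C\kappa})$, supported in $\Omega_Y$. There we have
\[
 \delta^{-\theta_r-C\kappa}\le C\delta^{\theta_r/2-C\kappa}\rho^{-3/2}\le C\delta^\theta\rho^{-3/2}.
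\]
So these terms have the form~\eqref{eq:B2}.

\medskip\noindent
\emph{Step 5: The potential.}
Let $c_a=\sum_{Y\subset Y_a}c_Y$, and define a function $\epsilon_a$, entire in $\zeta$, by
\[
 \ell_a(\Phi_\zeta)\cdot\ell_a(\Phi_\zeta)+\delta^2e^{2\zeta}=e^{2\zeta c_a}r_a^2(1+\epsilon_a).
\]
We claim that $\epsilon_a\in\cS(\delta^\theta)$. Fix a point. Near it, $\Phi_\zeta$ is a product of commuting dilations about the active flats, and the dilation about a flat $Y\subset Y_a$ multiplies $\ell_a$ by $e^{\zeta c_Y}$. Thus $\ell_a(\Phi_\zeta)=e^{\zeta c_a}(\ell_a+\xi_a)$, where $\xi_a$ is linear in the displacement produced by the active flats not contained in $Y_a$.

If there is no such flat, then $c_a=1$ and $\xi_a=0$ near the point, so $\epsilon_a=0$ there. Otherwise let $r\ge0$ be the largest rank of such a flat. At the point, $\xi_a$ and $\delta e^{\zeta(1-c_a)}$ lie in $\cS(\delta^{\theta_r-C\kappa})$, while $r_a\ge\delta^{3\theta_{r+1}}$ by Lemma~\ref{lem:geom}(a). Hence
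\[
 \epsilon_a=r_a^{-2}\bigl(2\ell_a\cdot\xi_a+\xi_a\cdot\xi_a+\delta^2e^{2\zeta(1-c_a)}-\delta^2\bigr)
 \in\cS(\delta^{\theta_r-3\theta_{r+1}-C\kappa})\subset\cS(\delta^\theta).
\]

The transformed Coulomb term therefore equals $e^{-\zeta c_a}r_a^{-1}(1+\epsilon_a)^{-1/2}$, which is holomorphic for $|\zeta|\le\kappa L$. For fixed $\delta$, all coefficients in~\eqref{eq:B} are now holomorphic in $\zeta$ and bounded in $x$, except that $W$ may grow like $1+\omega^2|x|^2$. The same holds for their $x$-derivatives. This gives the extension of $B$ and the invariance of $\mathcal D$. The commutation with $\Gamma$ holds because $\Gamma$ permutes the flats.

Off $\Omega$ we have $W=\sum q_ar_a^{-1}((1+\epsilon_a)^{-1/2}-1)\in\cS(\delta^\theta/\rho)$. On $\Omega$, the Coulomb terms and the terms containing $z$ lie in
\[
 \cS\bigl(\delta^{-C\kappa}(\rho^{-1}+\delta^{-\theta})\bigr)\subset\cS(\delta^\theta\rho^{-3/2}).
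\]
Finally, the trap contributes
\[
 (J_1-1)|\omega x|^2+2J_1\omega\xi\cdot\omega x+J_1\omega^2\xi\cdot\xi .
\]
This is a sum of words in the letters $\omega x_i$, with coefficients in $\cS(\delta^{-C\kappa})$ supported in $\Omega$. Hence~\eqref{eq:B2} holds.
\end{proof}

\subsection{The derivative estimate}

\begin{theorem}[Analytic bounds in $\log\delta$]\label{thm:deriv}
There are $\kappa,\sigma\in(0,1)$, depending only on the system, with the following property. Under Assumptions~I and~II there are $C,\delta_*>0$ such that, for $0<\delta\le\delta_*$, $2\le\Lambda\le\delta^{-\sigma}$ and $z,z'\in\Sigma_\Lambda$,
\[
 |(\delta\partial_\delta)^kF(\delta;z,z')|\le\frac{C\Lambda^6\,k!}{(\kappa\log(1/\delta))^k},
 \qquad0\le k\le\delta^{-\sigma}.
\]
\end{theorem}

\begin{proof}
Let $p=\lfloor\delta^{-\sigma}\rfloor$, $G=G_\delta(z)$ and $\eta=\eta_0/\Lambda$. By Lemma~\ref{lem:B}(a), the second bound in~\eqref{eq:Gq} and duality, $\|GB_1u\|_{L^2}\le C\Lambda^3\delta^\theta\|u\|_Q$. So~\eqref{eq:reg}, \eqref{eq:Gq} and Lemma~\ref{lem:B} give, for $q\le4p$,
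\[
 \|GB(\zeta)u\|_{q,Q}\le C\bigl(\kappa+\Lambda^4\delta^\theta+\eta_0^{-2}\Lambda^5p^4\delta^\theta\bigr)\|u\|_{q+2,Q}.
\]
Here $C$ depends only on the system. Fix $\kappa$ with $C\kappa\le1/4$. Since $\Lambda^5p^4\delta^\theta\le\delta^{\sigma}$, the whole factor is at most $1/2$ for small $\delta$. The truncated Neumann series
\[
 G^\zeta(z)=\sum_{i=0}^p(-GB(\zeta))^iG
\]
therefore satisfies
\begin{equation}\label{eq:Gzeta}
 \|G^\zeta(z)v\|_{q,Q}\le C\Lambda^3\|v\|_{q+2p,Q^*},\qquad q\le2p,\quad|\zeta|\le\kappa L.
\end{equation}

For $u\in\{f,\bar g,X\}$, let $u^\zeta=\sum_{|\beta|\le p}\xi^\beta\partial^\beta u/\beta!$. Multiplication by a component of $\xi$ has norm at most $C\delta^\theta$ in $\|\cdot\|_{q,L^2}$. Take $\eta_0$ small depending on $f,g,X$. By Lemma~\ref{lem:symbols}(c), the norms of $f^\zeta$ and $\bar g^\zeta$ in $\|\cdot\|_{q,L^2}$, and the operator norm of multiplication by $X^\zeta$, are at most
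\[
 C\sum_{k\le p}(C\delta^\theta)^kk!\le C.
\]
Now define
\[
 \widetilde F(\zeta)=\int J\,\bar g^\zeta\;G^\zeta(z')\Bigl[J_1X^\zeta\,G^\zeta(z)\bigl[J_1f^\zeta\bigr]\Bigr]\,dx .
\]
This function is holomorphic for $|\zeta|\le\kappa L$. By Lemma~\ref{lem:B}(c) and~\eqref{eq:hardy}, multiplication by $J_1$ is bounded from $\|\cdot\|_{q,L^2}$ to $\|\cdot\|_{q,Q^*}$, and multiplication by $J$ is bounded from $Q$ to $L^2$. Using~\eqref{eq:Gzeta} with $q=2p$ and then with $q=0$, we find $|\widetilde F|\le C\Lambda^6$.

Finally, $B(\zeta)$ and $\xi$ vanish at $\zeta=0$. For fixed $\delta$ and real $\zeta\to0$, each truncation above thus causes an error $O(\zeta^{p+1})$. Two applications of~\eqref{eq:pullback} give
\[
 F(\delta e^\zeta)=\widetilde F(\zeta)+O(\zeta^{p+1}).
\]
The function $F$ is smooth for positive $\delta$. Its logarithmic derivatives up to order $p$ therefore equal those of $\widetilde F$ at $0$, and Cauchy's estimate completes the proof.
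\end{proof}

\section{Extrapolation to $\delta=0$}
\label{sec:extrap}

\begin{lemma}\label{lem:extrap}
Let $\kappa,\sigma\in(0,1)$, $\alpha\ge\max(80/\kappa,6/\sigma)$ and $m\ge2$. Suppose that $u$ is smooth on $(0,m^{-\alpha/3}]$ and satisfies there
\[
 |u(\delta)-u(0)|\le\delta^{1/2},\qquad
 |(\delta\partial_\delta)^ku(\delta)|\le\frac{k!}{(\kappa\log(1/\delta))^k}\quad(0\le k\le\delta^{-\sigma}).
\]
Then, with constants depending only on $\kappa,\sigma,\alpha$,
\[
 \Bigl|u(0)-\sum_{i=0}^mb_iu(\delta_i)\Bigr|\le C\exp\bigl(-cm^{1/(1+\alpha)}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A double logarithmic variable.}
Let $L_0=\alpha\log m$, $p=m^2$, $A=4/\kappa$, and $U(s)=u(\exp(-L_0e^s))$ for $s\ge-1$. At $L=L_0e^s$, the hypothesis applies to all $k\le p$. The Taylor polynomial of degree $p$ of $L'\mapsto u(e^{-L'})$ at $L$ is thus bounded by $2$ for $|L'-L|\le\kappa L/2$. Substituting $L'=Le^v$ with $|v|\le\kappa/4$ and using Cauchy's estimate, we get
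\[
 |U^{(k)}(s)|\le2A^kk!\qquad(k\le p,\ s\ge-1).
\]

\medskip\noindent
\emph{Step 2: A holomorphic approximation.}
Let $P_v$ be the Taylor polynomial of $U$ of degree $p-1$ at $v$. Define the entire function
\[
 \widetilde U(s)=\int_{-1}^\infty P_v(s)\,\varphi(s-v)\,dv,\qquad
 \varphi(s)=A\sqrt{p/\pi}\,e^{-pA^2s^2}.
\]
Let $s$ lie in the half-strip $s_0:=\operatorname{Re}s\ge-3/4$, $|\operatorname{Im}s|\le1/(4A)$. Then $|P_{s_0}(s)|\le3$. Since $\partial_vP_v(s)=U^{(p)}(v)(s-v)^{p-1}/(p-1)!$, we have
\[
 |P_v(s)-P_{s_0}(s)|\le2\bigl(A|v-s_0|+\tfrac14\bigr)^p\le2e^{p(A|v-s_0|-3/4)}.
\]
Moreover $\int_\R\varphi(s-v)\,dv=1$ and $|\varphi(s-v)|\le e^{p/16}\varphi(s_0-v)$. Using
\[
 \int_\R\varphi(v)e^{pA|v|}\,dv\le2e^{p/4},\qquad \int_{1/4}^\infty\varphi(v)\,dv\le\tfrac12e^{-p},
\]
we obtain $|\widetilde U(s)-P_{s_0}(s)|\le6e^{-p/4}$. So $\widetilde U$ is bounded by $9$ on the half-strip, and for real $s\ge-3/4$,
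\begin{equation}\label{eq:real}
 |\widetilde U(s)-U(s)|\le6e^{-p/4},\qquad |U(s)-u(0)|\le\exp(-e^s/2).
\end{equation}
We apply the two-constants theorem to $\widetilde U-u(0)$ on the upper and lower half-discs of radius $1/(4A)$ centered at $s_0$. This gives
\begin{equation}\label{eq:decay}
 |\widetilde U(s)-u(0)|\le Ce^{-cp}+C\exp(-ce^{s_0}),\qquad s_0\ge-\tfrac12,\quad|\operatorname{Im}s|\le\tfrac1{8A}.
\end{equation}

\medskip\noindent
\emph{Step 3: The interpolation error.}
Let $\Psi(y)=\widetilde U(-\alpha^{-1}\log y)-u(0)$ on the region
\[
 \mathcal R=\{1/m\le|y|\le6,\ |\arg y|\le3\pi/4\}.
\]
Since $\alpha\ge80/\kappa$, the bound~\eqref{eq:decay} applies and gives $|\Psi(y)|\le C\exp(-c|y|^{-1/\alpha})$. By the residue theorem,
\[
 \sum_ib_i\Psi(y_i)=-\frac1{2\pi\mathrm i}\int_{\partial\mathcal R}\Psi(y)\prod_{k=0}^m\frac{y_k}{y_k-y}\,\frac{dy}y .
\]
The modulus of the product is at most $8$ on the inner arc, $2^{-m}$ on the outer arc, and $(1+|y|/3)^{-m}$ on the two rays. Thus it is at most $Ce^{-cm|y|}$ on $\partial\mathcal R$. Since $|y|^{-1/\alpha}+m|y|\ge m^{1/(1+\alpha)}$, the integral is at most $C\exp(-cm^{1/(1+\alpha)})$.

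By~\eqref{eq:real} and~\eqref{eq:weights}, replacing $\Psi(y_i)$ by $u(\delta_i)-u(0)$ changes the sum by at most $6\cdot8^me^{-m^2/4}$.
\end{proof}

\section{Discretization error for soft Coulomb potentials}
\label{sec:grid}

The two lemmas in this section use standard arguments, but we need them uniformly for $\delta\ge n^{-1/8}$. Here $\xi$ denotes the Fourier variable. On the infinite grid, the Kronecker sum of the sinc matrices is a convolution whose coefficients have absolute sum $O(h^{-2})$. Its symbol is the periodic extension of $|\xi|^2$ from $[-\pi/h,\pi/h]^D$.

\begin{lemma}\label{lem:minmax}
For each $i$, the $i$-th eigenvalue $\lambda_i^{\delta,n}$ of $H_{\delta,n}$ tends to $\lambda_i$ as $n\to\infty$ and $\delta\to0$ with $\delta\ge n^{-1/8}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:coercive}, the min-max values of $H_\delta$ tend to those of $H_0$. On the box enlarged by one cell, $|V_\delta|\le Cn^{1/2}$ and $|\nabla V_\delta|\le Cn^{1/4}$. For a fixed function in $C_c^\infty\cap\cH$, the discrete and continuous norms and energies therefore differ by $o(1)$. Such functions form a form core, so $\limsup\lambda_i^{\delta,n}\le\lambda_i$.

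Conversely, let $u$ be a unit vector in the span of the first $i$ discrete eigenvectors, extended by zero. Its kinetic energy $\mathcal K$ is at most $C/\delta$. Let $u_1$ and $u_0$ be its multilinear and piecewise constant interpolants, which lie in $\cH$. Since $4h^{-2}\sin^2(h\xi_k/2)\le\xi_k^2$, the finite difference energy of $u$ is at most $\mathcal K$. Hence
\[
 \|\nabla u_1\|^2\le\mathcal K,\qquad \|u_1-u_0\|\le Ch\mathcal K^{1/2}\le Cn^{-11/16}.
\]
It follows that $\int V_\delta|u_1|^2$ differs from the discrete potential energy by $O(n^{-3/16})$. The Rayleigh quotient of $H_\delta$ at $u_1$ is thus at most $\lambda_i^{\delta,n}+o(1)$, and the min-max principle gives $\liminf\lambda_i^{\delta,n}\ge\lambda_i$.
\end{proof}

\begin{lemma}\label{lem:grid}
In the setting of Theorem~\ref{thm:deriv}, suppose that $\delta\ge n^{-1/8}$ and that $z,z'$ have distance at least $1/\Lambda$ from $\operatorname{spec}H_{\delta,n}$. Then
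\[
 |F_n(\delta;z,z')-F(\delta;z,z')|\le C\exp(-cn^{1/8}).
\]
\end{lemma}

\begin{proof}
Let $u=G_\delta(z)f$ and $u'=G_\delta(\bar z')g$, so that $F=\langle Xu,u'\rangle$. Note that $\Lambda\le n^{1/64}$. Since $\delta\partial_i$ is a letter, \eqref{eq:Gq} gives
\begin{equation}\label{eq:gevrey}
 \|\partial^\beta u\|_{L^2}\le(Cn^{1/4})^{|\beta|+1}|\beta|!^2\quad\text{for all }\beta.
\end{equation}
Consequently $\|\exp(cn^{-1/8}|\xi|^{1/2})\hat u\|_{L^2}$ and $\|u\|_{W^{1,\infty}}$ are at most $n^C$.

For the decay of $u$ we use the argument of Combes and Thomas~\cite{CT}. Conjugation by $\exp(\epsilon\min(|x|,R))$ preserves $\cH$ and changes $H_\delta$ by $O(\epsilon)$ as a map $Q\to Q^*$, uniformly in $R$. Taking $\epsilon=c\Lambda^{-2}$ and using~\eqref{eq:res}, we get $\|e^{\epsilon|x|}u\|_{L^2}\le C\Lambda^2$. Since $|u(x)|^{D+2}\le C\|u\|_{W^{1,\infty}}^D\int_{|x'-x|\le1}|u|^2$, it follows that
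\begin{equation}\label{eq:pointwise}
 |u(x)|\le n^C\exp(-cn^{-1/8}|x|).
\end{equation}

At every grid point, the residual of the sampled function satisfies
\[
 |(H_{\delta,n}-z)u-f|\le C\int_{|\xi|\ge\pi/h}|\xi|^2|\hat u|\,d\xi+Ch^{-2}\sup_{|x|\ge n^{1/4}}|u|
 \le Ce^{-cn^{1/8}}.
\]
The discrete resolvent has norm at most $\Lambda$. So $(H_{\delta,n}-z)^{-1}f$ differs from the samples of $u$ by at most $Ce^{-cn^{1/8}}$ in the discrete norm. The same statements hold for $u'$.

It remains to compare the grid sum of $v=Xu\bar u'$ with its integral. By~\eqref{eq:pointwise}, we may extend the sum to the infinite grid at cost $Ce^{-cn^{1/8}}$. By~\eqref{eq:gevrey} and the Leibniz rule, $\|\partial^\beta v\|_{L^1}\le(Cn^{1/4})^{|\beta|+2}|\beta|!^2$, so $|\hat v(\xi)|\le n^C\exp(-cn^{-1/8}|\xi|^{1/2})$. Poisson summation bounds the remaining error by $Ce^{-cn^{1/4}}$.
\end{proof}

\section{Ground states and Hamiltonian simulation}
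\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa,\sigma$ from Theorem~\ref{thm:deriv} and set $\alpha_0=\max(320/\kappa,12/\sigma)$. For large $n$, the number $m^{1/(1+\alpha)}$ is comparable to $n^\gamma$, and $n^\gamma\le m^2$.

\medskip\noindent
\emph{Part \textup{(i)}: Eigenvalues.}
Take a circle about $\lambda$ that separates it from the rest of $\operatorname{spec}H_0$, and fix $\Lambda\ge4$ so that the circle lies in $\Sigma_{\Lambda/2}$. By~\eqref{eq:res}, the corresponding spectral projection $\Pi_\delta$ of $H_\delta$ has rank $\nu$ for small $\delta$. Choose $f_1,\dots,f_\nu$ satisfying Assumption~I such that the $\Pi_0f_k$ are independent. Define the matrices
\[
 \mathbf G_{kl}(\delta)=\langle\Pi_\delta f_l,f_k\rangle,\qquad
 \mathbf H_{kl}(\delta)=\langle H_\delta\Pi_\delta f_l,f_k\rangle .
\]
Their entries are double contour integrals of $F$ and $zF$, with $X=1$. They therefore satisfy~\eqref{eq:Flimit} and the bounds of Theorem~\ref{thm:deriv}. The matrix $\mathbf G(0)$ is invertible, and the mean of the enclosed eigenvalues is
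\begin{equation}\label{eq:trace}
 E(\delta)=\nu^{-1}\operatorname{tr}\bigl(\mathbf G(\delta)^{-1}\mathbf H(\delta)\bigr)=\lambda+O(\delta^{1/2}).
\end{equation}

To bound the derivatives of $E$, let $\widetilde{\mathbf G}(v)$ and $\widetilde{\mathbf H}(v)$ be the Taylor polynomials in $v$ of degree $p=\lfloor\delta^{-\sigma/2}\rfloor$ of $\mathbf G(\delta e^{\kappa Lv})$ and $\mathbf H(\delta e^{\kappa Lv})$, where $L=\log(1/\delta)$. They are bounded on $|v|\le1/2$, uniformly in $\delta$. For real $|v|\le1/4$ we have $\delta e^{\kappa Lv}\le\delta^{3/4}$, and Theorem~\ref{thm:deriv} bounds the Taylor remainders by $C3^{-p}$. Hence $\widetilde{\mathbf G}\to\mathbf G(0)$ on this segment as $\delta\to0$. By Vitali's theorem, the convergence is uniform on the disc $|v|\le1/4$.

For small $\delta$, the function $\operatorname{tr}(\widetilde{\mathbf G}^{-1}\widetilde{\mathbf H})$ is therefore holomorphic and uniformly bounded on that disc. By Cauchy's estimate, $E/C$ satisfies the hypothesis of Lemma~\ref{lem:extrap} with parameters $\kappa/4$ and $\sigma/2$, once $m$ is large. Thus
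\[
 \Bigl|\lambda-\sum_ib_iE(\delta_i)\Bigr|\le Ce^{-cn^\gamma}.
\]

By Lemma~\ref{lem:minmax} and~\eqref{eq:weights}, for large $n$ the circle has distance at least $1/\Lambda$ from the spectrum of each $H_{\delta_i,n}$, and it encloses exactly the eigenvalues with indices $j+1,\dots,j+\nu$. By Lemma~\ref{lem:grid}, the discrete versions of $\mathbf G$ and $\mathbf H$ differ from them by at most $Ce^{-cn^{1/8}}$. The discrete version of~\eqref{eq:trace} gives the same bound for $E_n(\delta_i)-E(\delta_i)$. These errors contribute at most $C8^me^{-cn^{1/8}}$, which is negligible since $m\le n^{1/(8\alpha)}$.

\medskip\noindent
\emph{Part \textup{(ii)}: Green's functions.}
Now take $\Lambda=m^2$. Then $\Lambda\le\delta^{-\sigma}$ for all $\delta\le m^{-\alpha/3}$. By Theorem~\ref{thm:deriv} and~\eqref{eq:Flimit}, Lemma~\ref{lem:extrap} applies to $F/(C\Lambda^6)$. Combining it with Lemma~\ref{lem:grid}, we find
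\begin{equation}\label{eq:Ffinal}
 \Bigl|F(0)-\sum_ib_iF_n(\delta_i)\Bigr|\le Cm^{12}e^{-cm^{1/(1+\alpha)}}+C8^me^{-cn^{1/8}}\le Ce^{-cn^\gamma}
\end{equation}
for all $z,z'\in\Sigma_\Lambda$ at distance at least $1/\Lambda$ from the spectra of the $H_{\delta_i,n}$. This includes the values in (ii).

\medskip\noindent
\emph{Part \textup{(iii)}: Real-time dynamics.}
Keep $\Lambda=m^2$, and let $\mathcal C$ be the boundary of the half-strip
\[
 \{\operatorname{Re}z\ge-C_0-2,\ |\operatorname{Im}z|\le1/\Lambda\}.
\]
By~\eqref{eq:coercive} and Lemma~\ref{lem:minmax}, for large $n$ the contour $\mathcal C$ encloses the spectra of $H_0$ and of all $H_{\delta_i,n}$, at distance at least $1/\Lambda$. The spectral theorem gives
\[
 \mathcal X(0;t)=\frac1{(2\pi\mathrm i)^2}\int_{\mathcal C}\int_{\mathcal C}
 e^{-(\tau+\mathrm it)z}e^{-(\tau-\mathrm it)z'}F(0;z,z')\,dz\,dz'
\]
with $g=f$, and likewise for $\mathcal X_n(\delta_i;t)$. For $|t|\le\Lambda$, the exponential factors are bounded by $e^{1-\tau\operatorname{Re}z}$ and $e^{1-\tau\operatorname{Re}z'}$.

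On the part where $|z|,|z'|\le\Lambda$, we use~\eqref{eq:Ffinal}. On the rest, $|F|$ and $|F_n|$ are at most $C\Lambda^2$. That part contributes at most $C8^m\Lambda^2e^{-\tau\Lambda/2}$ to the error, which is negligible because $\Lambda=m^2$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We have shown that, for a fixed Coulomb system, soft Coulomb computations on a uniform tensor-product grid determine the unregularized eigenvalues below the essential spectrum with stretched exponential accuracy. Under Assumptions~I and~II, the same weights recover Green's functions and the real-time observables of states prepared by an imaginary-time step (Theorem~\ref{thm:main}). The reason is the regularity in $\log\delta$ established in Theorem~\ref{thm:deriv}, which accounts for collisions of any number of particles.

Several questions are not addressed here. We have not optimized $\gamma$, and we do not know whether it can be taken independent of $N$. The proof of the dynamical result uses $\tau>0$ and does not cover unfiltered initial data. Finally, we have not tested the scheme numerically. The nodes~\eqref{eq:nodes} were chosen for the proof, and a practical method would need better conditioned ones.

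\end{document}
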